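# Scaling limits of Gibbs measures around penalized estimators without nondegeneracy assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dermoune, Ounaissi and Rahmania found the low-temperature scaling limit of the Gibbs measures of the lasso when a certain Gram matrix is invertible. We prove that such a limit exists for every coercive convex subanalytic objective, with no assumption of smoothness, uniqueness or nondegeneracy. The scaling is by rational powers of the temperature along fixed orthogonal axes. Convergence holds in total variation and for all moments, at a polynomial rate. Without convexity, we give a necessary and sufficient condition for the same conclusion. We compute the limit for all polyhedral penalties, with the optimal rate $\sqrt T$, and for the group lasso. We then determine the admissible proposal scalings in the Metropolis–Hastings algorithm.

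**Keywords.** Penalized least squares. Gibbs measures. Subanalytic functions. Metropolis–Hastings algorithm.

## 1. Penalized estimators and their Gibbs measures

Let $F:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ have a finite minimum $m$, attained on a set $M$. For a temperature $T>0$, let $X_T$ have the Gibbs density
$$Z_T^{-1}e^{-(F(x)-m)/T},\qquad Z_T=\int e^{-(F(x)-m)/T}dx .$$
The basic example is the lasso, $F(x)=\|x\|_1+\|Ax-y\|^2/(2t)$, where $A$ is an $n\times p$ matrix and $t>0$. As $T\to0$, the law of $X_T$ concentrates on $M$ [10]. We study its fluctuations.

For the lasso, Dermoune, Ounaissi and Rahmania [7, Proposition 2.5] assume that the columns of $A$ at which the dual certificate has modulus one are linearly independent. Then $M$ is a point, and they prove convergence in law on two scales. The limit is asymmetric Laplace on the scale $T$ and truncated Gaussian on the scale $\sqrt T$.

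Bochkina and Green [3] and Brunel [5] obtain total variation limits on the same two scales for constrained posteriors. They allow random data, which we do not consider, but they need a unique minimizer and a nondegenerate Hessian. Athreya and Hwang [1] allow general power scales and assume that the rescaled objective converges. Ievlev [11] treats stratified minimum sets, also from an assumed anisotropic local model. Bras [4] constructs the scaling for smooth functions with a strict polynomial minimum. He assumes that the limiting polynomial is coercive, and needs a further hypothesis from order ten on. Schulz [12] gives a weighted homogeneous normal form for smooth convex functions of finite type. Rates for the unscaled measures are studied in [6].

Here the existence of the scaling is a conclusion, and $F$ may be both nonsmooth and degenerate. Put
$$K_T=\{x:F(x)\le m+T\}.$$
In Section 2 we show that, for subanalytic $F$, an affine normalization of $X_T$ converges with all moments to an absolutely continuous law if and only if
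$$\operatorname{vol}(\operatorname{conv}K_T)=O(\operatorname{vol}K_T)\qquad(T\to0).\tag{V}$$
Powers of $T$ along fixed axes then suffice. Condition (V) is automatic for convex $F$. Section 3 computes the limit for several penalties and an arbitrary matrix $A$. Section 4 concerns the proposal distribution and the temperature.

## 2. Scaling of the Gibbs measures at low temperature

We begin with notation. The closed Euclidean unit ball is $B$, and $\square_\delta=[-\delta,\delta]^p$. For a symmetric matrix $H$ we write $T^H=\exp(H\log T)$. Constants $c,C>0$ may depend on $F$ but not on $T$. We fix $x^*\in M$ and assume the following.

- **(F1)** $F$ is lower semicontinuous, and $F(x)/\log\|x\|\to\infty$ as $\|x\|\to\infty$.
- **(F2)** The compact set $\{(x,T):0\le T\le1,\ x\in K_T\}$ is subanalytic.
- **(F3)** For every $T>0$, $K_T$ lies in the closure of the interior of $K_{2T}$.

Condition (F2) holds when $F$ is the sum of a real-analytic function and a semialgebraic function. This covers quadratic, logistic, Huber and quantile losses with $\ell_1$, group, total variation or nuclear norm penalties, and semialgebraic constraints. Condition (F3) holds when $F$ is continuous.

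We call a set *tame* if it is globally subanalytic. A map, or a family of sets, is tame if its graph is. We recall the standard facts that we need [8, 9].

**Proposition 2.1.**

1. *Semialgebraic sets and compact subanalytic sets are tame. So is every set defined from tame sets by a first-order formula. Tame sets are Borel.*
2. *A tame function on $(0,T_0)$ either vanishes near $0$ or is equivalent at $0$ to $cT^a$, with $c\ne0$ and $a\in\mathbb Q$.*
3. *A tame family of nonempty sets has a tame selection.*
4. *In a tame family of subsets of $\mathbb R$, the number of connected components is bounded.*

Four lemmas precede the main result. The first says that the axes of $K_T$ can be chosen independently of $T$. Sorting directions by their order of growth is a classical device, used in [12, 4] through Taylor expansions. We use the nesting of the sets $K_T$ in place of derivatives. Let
$$C_T=\operatorname{conv}(K_T-K_T),\qquad w_T(\theta)=\max_{x,x'\in K_T}\langle\theta,x-x'\rangle .$$
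Thus $w_T$ is the support function of $C_T$.

**Lemma 2.2.** *There are a symmetric matrix $H$ with nonnegative rational eigenvalues and constants $r,R>0$ such that $rT^HB\subset C_T\subset RT^HB$ for $0<T\le1$. Equivalently,*
$$r\|T^H\theta\|\le w_T(\theta)\le R\|T^H\theta\|\qquad(\theta\in\mathbb R^p).\tag{1}$$
*No other symmetric matrix satisfies such bounds for all small $T$. Moreover $\ker H=\operatorname{span}(M-M)$.*

**Proof.** By (F1) and (F3), $C_T$ is the unit ball of a norm $N_T$. The family $(C_T)$ is tame by Carathéodory's theorem, and it increases with $T$. Hence, for $v\neq0$, we have $N_T(v)\sim c(v)T^{-\alpha(v)}$ with $\alpha(v)$ rational and nonnegative.

The subspaces
$$V_a=\{v:N_T(v)=O(T^{-a})\}$$
increase with $a$, so they form a finite flag. Choose an orthonormal basis $(b_i)$ adapted to it, so that $V_a=\operatorname{span}\{b_i:\alpha(b_i)\le a\}$. Define $Hb_i=\alpha(b_i)b_i$. Each $N_T(T^Hb_i)$ is bounded as $T\to0$, which gives the first inclusion for small $T$.

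For the second inclusion, select a tame curve $z(T)\in C_T$ that maximizes $\|T^{-H}z\|$ over $C_T$. We must show that $T^{-H}z(T)$ is bounded.

The germs at $0$ of the coordinates of $z$ span a finite-dimensional real vector space. Nonzero germs with distinct leading exponents are linearly independent, so only finitely many exponents $a_1<\dots<a_d$ occur in this space. Choose germs $g_k\sim T^{a_k}$ in it. Successive subtraction of leading terms shows that they span it. Thus
$$z(T)=\sum_{k=1}^dg_k(T)v_k$$
for small $T$, with constant vectors $v_k$. For $j=0,\dots,d-1$,
$$z(2^{-j}T)=\sum_{k=1}^d\frac{g_k(2^{-j}T)}{T^{a_k}}\;T^{a_k}v_k\ \in\ C_{2^{-j}T}\subset C_T .$$
The coefficient matrix tends to $(2^{-ja_k})_{j,k}$, an invertible Vandermonde matrix. So each $T^{a_k}v_k$ is a linear combination, with bounded coefficients, of $d$ points of $C_T$. This means that $v_k\in V_{a_k}$. By the definition of $H$, $T^{a_k}T^{-H}v_k$ is then bounded, and so is $T^{-H}z(T)$.

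By monotonicity, both inclusions extend to $(0,1]$ after a change of constants.

By (1), $\{\theta:w_T(\theta)=O(T^a)\}$ is the sum of the eigenspaces of $H$ with eigenvalue at least $a$. These spaces determine $H$. Finally, by compactness, $w_T(\theta)$ decreases to the width of $M$ in the direction $\theta$. So (1) shows that $\theta\perp M-M$ if and only if $\theta\perp\ker H$. ∎

From now on $H$ is this matrix and $\lambda=\operatorname{tr}H$. The next estimate is of a standard type (see [13]).

**Lemma 2.3.** *Let $(D_a)$ be a tame family of subsets of a fixed ball. There is $C$ such that, for all $a$ and $0<\delta\le1$,*
$$\operatorname{vol}(D_a+\square_\delta)\le\operatorname{vol}D_a+C\delta,\qquad \operatorname{vol}\{u:u+\square_\delta\subset D_a\}\ge\operatorname{vol}D_a-C\delta .$$

**Proof.** Perform the dilation, or the erosion, in $p$ steps, using the coordinate segments $[-\delta,\delta]e_i$. The intermediate sets form uniformly bounded tame families in $(a,\delta)$. Each meets every line parallel to an axis in at most $N$ intervals, with $N$ fixed. Step $i$ changes the length on a line parallel to $e_i$ by at most $2N\delta$. Fubini's theorem concludes. ∎

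Define
$$Q_T=T^{-H}(K_T-x^*),\qquad Q=\{u:u\in Q_T\text{ for all sufficiently small }T\}.$$
For $T\le1$ these sets are tame and contained in $RB$.

**Lemma 2.4.** *There are $\sigma,\gamma>0$ such that, for $0<T\le1$, the set $Q_T$ contains the vertices of a simplex of volume at least $2\sigma$, and*
$$\operatorname{vol}(Q_T\triangle Q)\le CT^\gamma.\tag{2}$$
*Condition (V) holds if and only if $\operatorname{vol}Q>0$.*

**Proof.** We have $0\in Q_T$, and by (1) the width of $Q_T$ is at least $r$ in every unit direction. Given $u_1,\dots,u_{j-1}\in Q_T$ with $j\le p$, take a unit vector $\theta$ orthogonal to them, and then $u_j\in Q_T$ with $|\langle\theta,u_j\rangle|\ge r/2$. The simplex with vertices $0,u_1,\dots,u_p$ has volume at least $(r/2)^p/p!$.

For each $u$, the tame function $T\mapsto1_{Q_T}(u)$ is constant near $0$. By dominated convergence, $\operatorname{vol}(Q_T\triangle Q)\to0$. Let $\delta(T)$ be the supremum of those $\delta$ for which $Q_T\triangle Q$ contains a translate of $\square_\delta$, with $\sup\emptyset=0$. This function is tame and tends to $0$, so it is $O(T^\gamma)$ for some $\gamma>0$. Lemma 2.3 gives $\operatorname{vol}(Q_T\triangle Q)\le C\delta(T)$ for small $T$. The volumes are bounded on $(0,1]$, so (2) follows.

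Finally, $2\sigma\le\operatorname{vol}(\operatorname{conv}Q_T)\le\operatorname{vol}(RB)$ and $\operatorname{vol}Q_T\to\operatorname{vol}Q$. Ratios of volumes are affine invariants, which gives the last assertion. ∎

**Lemma 2.5.** *Let $T_k\to0$, let $\Phi_k$ be affine maps of $\mathbb R^p$, and put $Y_k=\Phi_k(X_{T_k})$. Suppose that $Y_k$ converges in law to $Y$ and that $\sup_k\mathbb E\|Y_k\|^q<\infty$ for every $q\ge1$. If $\operatorname{vol}Q=0$, the law of $Y$ is not absolutely continuous.*

**Proof.** We first bound the determinant of $\Phi_k$. Let $T\le1/2$. By Lemma 2.4 and (F3), $K_{2T}$ contains $p+1$ balls of a common positive radius whose centres $x_0,\dots,x_p$ span a simplex of volume at least $\sigma T^\lambda$. The supremum of the possible radii is a positive tame function of $T$. So for small $T$ we may take the radius $T^N$, with $N$ fixed. In particular $Z_T\ge cT^{Np}$.

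On $K_{2T}$ the density of $X_T$ is at least $e^{-2}/Z_1$. With $T=T_k$, Jensen's inequality on each ball gives
$$\mathbb E\|Y_k\|^q\ge cT^{Np}\|\Phi_k(x_j)\|^q .$$
The image of the simplex therefore has volume $O(T^{-Np^2/q})$. As $q$ is arbitrary,
$$|\det\Phi_k|=O(T_k^{-\lambda-\varepsilon})\quad\text{for every }\varepsilon>0 .$$

Fix $0<\varepsilon<\gamma/(1+\lambda+\gamma)$ and put $\tau_k=T_k^{1-\varepsilon}$. Since $\operatorname{vol}Q=0$, (2) gives $\operatorname{vol}K_\tau\le C\tau^{\lambda+\gamma}$ for $\tau\le1$. Hence
$$\operatorname{vol}\Phi_k(K_{\tau_k})=O\big(T_k^{\gamma-\varepsilon(1+\lambda+\gamma)}\big)\to0 .$$
On the other hand,
$$\mathbb P(X_{T_k}\notin K_{\tau_k})\le e^{-\tau_k/(2T_k)}Z_1/Z_{T_k}\to0 .$$

Choose $\rho$ with $\mathbb P(\|Y\|<\rho)>1/2$, and let $\Omega_k=\Phi_k(K_{\tau_k})\cap\rho B$. Then $\mathbb P(Y_k\in\Omega_k)\ge1/2$ for large $k$. Along a subsequence, the compact sets $\Omega_k$ converge in Hausdorff distance to a compact set $\Omega$. The portmanteau theorem gives $\mathbb P(Y\in\Omega+\square_\delta)\ge1/2$ for every $\delta>0$, so $\mathbb P(Y\in\Omega)\ge1/2$.

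The sets $\Omega_k$ belong to one tame family, indexed by $(\Phi,\tau)$. For each $\delta$, we have $\Omega\subset\Omega_k+\square_\delta$ for large $k$ in the subsequence. Lemma 2.3 gives $\operatorname{vol}\Omega\le C\delta$. Thus $\operatorname{vol}\Omega=0$. ∎

We can now state the main result. Put
$$U_T=T^{-H}(X_T-x^*),\qquad G_T(u)=\frac{F(x^*+T^Hu)-m}{T}.$$
The density $f_T$ of $U_T$ is proportional to $e^{-G_T}$.

**Theorem 2.6.** *Assume (F1)–(F3). The limit $G(u)=\lim_{T\to0}G_T(u)\in[0,\infty]$ exists for every $u$, and $G(s^Hu)=sG(u)$ for $s>0$. The following are equivalent.*

**(a)** *For some sequence $T_k\to0$ and some affine maps $\Phi_k$ of $\mathbb R^p$, the vectors $\Phi_k(X_{T_k})$ have bounded moments of every order and converge in law to an absolutely continuous limit.*

**(b)** *Condition (V) holds.*

**(c)** *The integral $Z=\int e^{-G}$ is finite and positive, the density $f=e^{-G}/Z$ has moments of all orders, and there is $\gamma>0$ such that*
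$$\int(1+\|u\|)^q\,|f_T(u)-f(u)|\,du=O(T^\gamma)\quad\text{for every }q\ge0.\tag{3}$$

*When they hold, $Z_T=T^\lambda(Z+O(T^\gamma))$. Moreover $f$ is the density of $U=\zeta^HY$, where $Y$ is uniform on $Q$ and $\zeta$ is an independent Gamma variable of shape $1+\lambda$ and rate $1$.*

**Proof.** By (F2), the function $T\mapsto\min(G_T(u),1/T)$ is tame. It therefore has a limit in $[0,\infty]$, and $G_T(u)$ has the same limit.

The identity $G_T(s^Hu)=sG_{sT}(u)$ gives the homogeneity of $G$. It also gives $\{G_T\le s\}=s^HQ_{sT}$. Since $\{G<1\}\subset Q\subset\{G\le1\}$, we have $\{G<s\}\subset s^HQ\subset\{G\le s\}$. Consequently
$$e^{-G}=\int_0^\infty e^{-s}1_{s^HQ}\,ds,\qquad e^{-G_T}=\int_0^{1/T}e^{-s}1_{s^HQ_{sT}}\,ds+e^{-\max(G_T,1/T)}.\tag{4}$$

Clearly (c) implies (a), and (a) implies (b) by Lemmas 2.4 and 2.5.

Assume (b), so that $\operatorname{vol}Q>0$. The first formula in (4) gives $Z=\Gamma(1+\lambda)\operatorname{vol}Q$ and the representation $U=\zeta^HY$. As $Q$ is bounded, $U$ has all moments.

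On $s^H(RB)$ we have $1+\|u\|\le C(1+s)^\lambda$. By (2) and (4), the integral $\int(1+\|u\|)^q|e^{-G_T}-e^{-G}|\,du$ is at most
$$C\int_0^{1/T}e^{-s}(1+s)^{q\lambda}s^\lambda(sT)^\gamma ds+C\int_{1/T}^\infty e^{-s}(1+s)^{q\lambda}s^\lambda ds+\int(1+\|u\|)^qe^{-\max(G_T,1/T)}du .$$
The first term is $O(T^\gamma)$ and the second is exponentially small.

In the third term put $x=x^*+T^Hu$. For $T\le1/2$ we have $\max(G_T(u),1/T)\ge 1/(2T)+F(x)-m$ and $\|u\|\le T^{-\lambda}\|x-x^*\|$. So this term is at most
$$e^{-1/(2T)}\,T^{-(q+1)\lambda}\int(1+\|x-x^*\|)^qe^{-(F(x)-m)}dx ,$$
which is exponentially small by (F1).

Taking $q=0$ gives $T^{-\lambda}Z_T=\int e^{-G_T}=Z+O(T^\gamma)$. Dividing by the normalizing constants gives (3). ∎

**Corollary 2.7.** *Let $F$ be convex, lower semicontinuous and finite on some nonempty open set. Suppose that $M$ is nonempty and bounded and that (F2) holds. Then (c) holds and $f$ is log-concave. The eigenvalues of $H$ lie in $\mathbb Q\cap[0,1]$, and*
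$$\ker(H-\mathrm{Id})=\{\theta:\pm\varepsilon\theta\in\partial F(x^*)\text{ for some }\varepsilon>0\}.$$
*Moreover,*
$$G_T(u)\ge\|u\|/R-1\qquad(0<T\le1).\tag{5}$$

**Proof.** Such an $F$ grows at least linearly, and each $K_T$ is a convex body. So (F1), (F3) and (V) hold. The function $G$ is convex as a limit of convex functions.

Convexity gives $K_T-x^*\supset T(K_1-x^*)$, hence $w_T\ge Tw_1$. By (1), the eigenvalues of $H$ are at most $1$, and $H\theta=\theta$ if and only if $w_T(\theta)=O(T)$. The latter is equivalent to a bound $|\langle\theta,x-x^*\rangle|\le C(F(x)-m)$ on $K_1$. By convexity such a bound extends to $\mathbb R^p$, where it says that $\pm\theta/C\in\partial F(x^*)$.

Finally, if $g=\max(1,G_T(u))$ is finite, then $u/g\in Q_T\subset RB$. This gives (5). ∎

**Two counterexamples.** Condition (V) can fail for a polynomial. For $F=(x_2-x_1^2)^2+x_1^6$ we have $\operatorname{vol}K_T=cT^{2/3}$. But $K_T$ contains $0$ and $(\pm T^{1/6},T^{1/3})$, which span a triangle of area $T^{1/2}$.

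Hypothesis (F2) cannot be dropped, even under strong convexity. Take $F(x)=x^2(1+\frac12\sin\log|x|)$ on $\mathbb R$. It is $C^1$, and $F''\ge2-\sqrt{10}/2>0$ away from $0$. At $T=e^{-2\pi k}$, the density of $X_T/\sqrt T$ is proportional to
$$\exp\big(-u^2(1+\tfrac12(-1)^k\sin\log|u|)\big).$$
If these two symmetric laws were affine images of each other, we would have $a^2(1+\frac12\sin\log|au|)=1-\frac12\sin\log|u|$ for some $a\ne0$ and all $u\neq0$. Comparing maxima gives $a^2=1$, which is impossible. By the convergence of types theorem, no affine normalization of $X_T$ has a nondegenerate limit as $T\to0$.

## 3. The case of penalized least squares

In the convex case, $H$ can be identified by a pointwise computation.

**Lemma 3.1.** *Let $F$ be as in Corollary 2.7 and let $H'$ be symmetric. Suppose that $G'_T(u)=(F(x^*+T^{H'}u)-m)/T$ converges almost everywhere to $G'(u)$, with $\operatorname{vol}\{G'<1\}>0$ and $\operatorname{vol}\{G'\le1\}<\infty$. Then $H'=H$, and $G'=G$ almost everywhere.*

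**Proof.** For small $T$, the convex sets $Q'_T=\{G'_T\le1\}$ contain $p+1$ fixed affinely independent points. Hence they contain a fixed open ball $B_0$.

Suppose that $u_k\in Q'_{T_k}$, with $T_k\to0$, $\|u_k\|\to\infty$ and $u_k/\|u_k\|\to e$. By convexity, each point of $B_0+\mathbb R_+e$ lies in $Q'_{T_k}$ for large $k$. Then $G'\le1$ on a set of infinite volume, a contradiction.

So the sets $Q'_T$ are uniformly bounded for small $T$. Thus $H'$ satisfies bounds of the form (1), and Lemma 2.2 gives $H'=H$. ∎

Now let $F(x)=h(x)+\|Ax-y\|^2/(2t)$, where $h$ is finite, convex and semialgebraic, and $M$ is nonempty and bounded. Take $x^*$ in the relative interior of $M$, and put $\xi=A^\top(y-Ax^*)/t\in\partial h(x^*)$. Expanding the square, as in [7, Lemma 2.2], gives
$$F(x^*+x)-m=\varphi(x)+\frac{\|Ax\|^2}{2t},\qquad\varphi(x)=h(x^*+x)-h(x^*)-\langle\xi,x\rangle\ge0.\tag{6}$$

### 3.1 Polyhedral penalties

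Let $h$ be a maximum of finitely many affine functions. This includes the analysis penalty $\|Dx\|_1$ mentioned at the end of [7]. For that penalty we need only $\ker A\cap\ker D=\{0\}$, without which the Gibbs measure does not exist. Define
$$P=\{\varphi=0\},\qquad L=\operatorname{span}(M-x^*),\qquad W=\operatorname{span}P,\qquad V=W\cap L^\perp .$$
Let $\mathcal C=\{v\in V:\varepsilon v\in P\text{ for some }\varepsilon>0\}$. Let $\psi$ be the directional derivative of $\varphi$ at a relative interior point $\bar x$ of $P$.

**Proposition 3.2.** *The matrix $H$ equals $0$, $\frac12$ and $1$ on $L$, $V$ and $W^\perp$ respectively. The three corresponding components of $U$ are independent. The first is uniform on $M-x^*$. The other two have densities proportional to*
$$e^{-\|Av\|^2/(2t)}1_{\mathcal C}(v)\qquad\text{and}\qquad e^{-\psi(u)} .$$
*Estimate (3) holds with $\gamma=1/2$.*

**Proof.** Write $\varphi(x)=\max_j(\langle a_j,x\rangle-\beta_j)$. All $\beta_j$ are nonnegative because $\varphi(0)=0$. Split the indices into
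$$J_0=\{j:\beta_j=0,\ a_j\perp W\},\quad J_1=\{j:\beta_j=0,\ a_j\not\perp W\},\quad J_2=\{j:\beta_j>0\}.$$
By (6), $M-x^*=P\cap\ker A$. This set is a neighbourhood of $0$ in $L$, so $a_j\perp L$ whenever $\beta_j=0$.

A constraint $\langle a_j,x\rangle\le\beta_j$ that is active at $\bar x$ is active on all of $P$, and so $j\in J_0$. Hence $\psi(u)=\max_{j\in J_0}\langle a_j,u\rangle$, and $\psi(u)=\varphi(\bar x+u)$ for small $u$. In particular $\psi>0$ on $W^\perp\setminus\{0\}$.

We have $\mathcal C=\{v\in V:\langle a_j,v\rangle\le0,\ j\in J_1\}$. The projection of $\bar x$ on $V$ satisfies these inequalities strictly, so $\mathcal C$ has nonempty interior in $V$. If $v\in\mathcal C$ and $Av=0$, then $\varepsilon v\in P\cap\ker A\subset L$ for some $\varepsilon>0$, so $v=0$. Thus $\|Av\|\ge c\|v\|$ on $\mathcal C$.

For $w=z+v+u\in L\oplus V\oplus W^\perp$, set
$$G'(w)=\|Av\|^2/(2t)+\psi(u)\quad\text{if }z\in M-x^*\text{ and }v\in\mathcal C,$$
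and $G'(w)=\infty$ otherwise. By the above, $G'$ satisfies the two volume conditions of Lemma 3.1.

Put $\ell_j(w)=\langle a_j,v\rangle$ for $j\in J_1$, and $\ell_j(w)=\langle a_j,z\rangle-\beta_j$ for $j\in J_2$. None of these affine functions vanishes identically, and $G'(w)$ is finite exactly when all $\ell_j(w)\le0$. With $\varepsilon=\sqrt T\le1$ and the stated exponents,
$$G'_T(w)=\frac{\|A(v+\varepsilon u)\|^2}{2t}+\max\Big(\psi(u),\ \max_{i=1,2}\,\max_{j\in J_i}\frac{\ell_j(w)+r_j}{\varepsilon^i}\Big),$$
where $|r_j|\le\kappa\varepsilon\|w\|$ and $\kappa=2\max_j\|a_j\|$.

Let $\mathcal N_\varepsilon$ be the set where $|\ell_j(w)|\le2\kappa\varepsilon\|w\|$ for some $j\in J_1\cup J_2$. Outside $\mathcal N_\varepsilon$ there are two cases.

1. If all $\ell_j(w)<0$, then $|G'_T(w)-G'(w)|\le C\varepsilon\|w\|^2$.
2. If some $\ell_j(w)>0$, then $G'(w)=\infty$ and $G'_T(w)\ge\ell_j(w)/(2\varepsilon)$.

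So $G'_T\to G'$ almost everywhere, and Lemma 3.1 identifies $H$ and $G$.

For the rate, let $\mu(dw)=(1+\|w\|)^{q+2}e^{-\|w\|/(2R)}dw$. Summing over the shells $k-1\le\|w\|<k$ gives
$$\mu\{|\ell_j(w)|\le\eta(1+\|w\|)\}\le C\eta\qquad(\eta>0).$$
Consider $\int(1+\|w\|)^q|e^{-G_T}-e^{-G}|\,dw$. By (5), which also holds for $G$, the set $\mathcal N_\varepsilon$ and case 1 each contribute $O(\varepsilon)$. In case 2 we use $e^{-G_T}\le e^{-G_T/2}e^{-\ell_j/(4\varepsilon)}$ together with
$$\int_{\ell_j>0}e^{-\ell_j/(4\varepsilon)}d\mu=\int_0^\infty e^{-s}\mu\{0<\ell_j\le4\varepsilon s\}\,ds=O(\varepsilon).$$
Normalizing gives (3) with $\gamma=1/2$. ∎

For the lasso, let $S$ be the support of $x^*$. Following [7], put $\partial I_0=\{i\notin S:|\xi_i|=1\}$, $J=S\cup\partial I_0$ and $I=\{i:|\xi_i|<1\}$. Then $\varphi(x-x^*)=\sum_i(|x_i|-\xi_ix_i)$, and
$$x^*+P=\{x:x_I=0,\ \xi_ix_i\ge0\text{ for }i\in J\}.$$
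So $W=\mathbb R^J$. Since $x^*$ is a relative interior point of $M$, also $L=\mathbb R^S\cap\ker A$. Proposition 3.2 takes the following form.

**Corollary 3.3.** *For all $A$, $y$ and $t>0$, let $X_T^L$ and $X_T^V$ be the projections of $X_T-x^*$ on $L$ and on $V=\mathbb R^J\cap L^\perp$. Then $(X_T^L,\ X_T^V/\sqrt T,\ (X_T)_I/T)$ converges, in total variation and in every moment, at the rate $O(\sqrt T)$. The limit has density proportional to*
$$1_{M}(x^*+z)\;e^{-\|Av\|^2/(2t)}\prod_{i\in\partial I_0}1_{\{\xi_iv_i\ge0\}}\;\prod_{i\in I}e^{-(|u_i|-\xi_iu_i)} .$$

If the columns indexed by $J$ are independent, then $L=\{0\}$ and this is the limit of [7, Proposition 2.5].

The rate is optimal already in dimension one. For $A=1$ and $y=t$ we have $F(x)-m=|x|-x+x^2/(2t)$. The limit is carried by $[0,\infty)$, whereas $\mathbb P(X_T<0)\sim\sqrt{T/(2\pi t)}$.

### 3.2 Group and nuclear norm penalties

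Let $h(x)=\sum_g\|x_g\|$, where the groups $g$ partition the coordinates. Define the sets of groups $S$, $\partial I_0$ and $I$ as above, with $\|\xi_g\|$ in place of $|\xi_i|$. Then $\mathbb R^p$ is the orthogonal sum of
$$\begin{aligned}
L&=\{z: Az=0,\ z_g\in\mathbb R\xi_g\text{ on }S,\ z_g=0\text{ off }S\},\\
V&=\{v\perp L: v_g\in\mathbb R\xi_g\text{ on }\partial I_0,\ v_g=0\text{ on }I\},\\
V'&=\{w:w_g\perp\xi_g\text{ on }\partial I_0,\ w_g=0\text{ off }\partial I_0\}
\end{aligned}$$
and the space $\mathbb R^I$ of vectors $u$ supported on the groups in $I$.

Put $\rho_g=\langle\xi_g,x^*_g+z_g\rangle$ for $g\in S$, and $\rho_g=\langle\xi_g,v_g\rangle$ for $g\in\partial I_0$. Let $v_g^\perp$ be the part of $v_g$ orthogonal to $\xi_g$.

**Proposition 3.4.** *For all $A$, $y$ and $t>0$, the matrix $H$ equals $0,\frac12,\frac34,1$ on $L,V,V',\mathbb R^I$ respectively. Almost everywhere, $G(z+v+w+u)$ is infinite unless all $\rho_g>0$, in which case it equals*
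$$\frac{\|Av\|^2}{2t}+\sum_{g\in S}\frac{\|v_g^\perp\|^2}{2\rho_g}+\sum_{g\in\partial I_0}\frac{\|w_g\|^2}{2\rho_g}+\sum_{g\in I}\big(\|u_g\|-\langle\xi_g,u_g\rangle\big).$$

**Proof.** Call this function $G'$. We have $\varphi(x-x^*)=\sum_g(\|x_g\|-\langle\xi_g,x_g\rangle)$. At $x=x^*+z+T^{1/2}v+T^{3/4}w+Tu$, a group outside $I$ contributes $\sqrt{a^2+b^2}-a$, where
$$(a,b)=\big(\rho_g+O(T^{1/2}),\ T^{1/2}\|v_g^\perp\|\big)\ \text{ on }S,\qquad(a,b)=\big(T^{1/2}\rho_g,\ T^{3/4}\|w_g\|\big)\ \text{ on }\partial I_0 .$$
This contribution is $(1+o(1))\,b^2/(2a)$ if $\rho_g>0$. It is at least $2|a|$ for small $T$ if $\rho_g<0$. Dividing (6) by $T$ gives convergence to $G'$ almost everywhere.

The set $\{G'<1\}$ has nonempty interior: take $z$ and $v$ small with all $\rho_g>0$, and then $w$ and $u$ small. By Lemma 3.1, it remains to show that $\{G'\le1\}$ is bounded.

On this set $x^*+z\in M$. So $z$, the $v_g^\perp$ for $g\in S$, $u$ and $Av$ are bounded. Remove the components $v_g^\perp$ from $v$ to get $v'$. Then $Av'$ is bounded, and $v'$ lies in the closed cone
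$$\{v'\in V:v'_g\in\mathbb R\xi_g\text{ on }S,\ v'_g\in\mathbb R_+\xi_g\text{ on }\partial I_0\}.$$
If an element $v'$ of this cone satisfies $Av'=0$, then $x^*+\varepsilon v'\in M$ for small $\varepsilon>0$. As $x^*$ is a relative interior point, the same holds for small $\varepsilon<0$. This forces $v'_g=0$ on $\partial I_0$, so $v'\in L\cap V=\{0\}$.

Hence $\|v'\|\le C\|Av'\|$ on the cone. This bounds $v$, and then $w$. ∎

Here the limit on $M$ need not be uniform. Take two groups in $\mathbb R^2$, with $Ax=x_1+x_2$ and $\|y\|>t$. Then $M$ is the segment $\rho_1+\rho_2=\|y\|-t$, $\rho_1,\rho_2\ge0$. Integrating out $v$ gives a density proportional to $\sqrt{\rho_1\rho_2}$.

Fluctuations around a unique minimizer can also be larger than $\sqrt T$. The following example is modelled on the counterexample to error bounds of Zhou and So [14]. On symmetric $2\times2$ matrices, with the nuclear norm $\|\cdot\|_*$, let
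$$F(x)=\|x\|_*+\tfrac12(x_{11}-2)^2+\tfrac12(x_{22}-1)^2=2+(\|x\|_*-\operatorname{tr}x)+\tfrac12(x_{11}-1)^2+\tfrac12x_{22}^2 .$$
The unique minimizer is $\operatorname{diag}(1,0)$. At $(x_{11},x_{12},x_{22})=(1+T^{1/2}a,\ T^{1/4}b,\ T^{1/2}c)$, the smaller eigenvalue of $x$ is $T^{1/2}(c-b^2)+O(T)$. By Lemma 3.1, the exponents are $(\frac12,\frac14,\frac12)$, and $f$ is proportional to $e^{-(a^2+c^2)/2}1_{\{b^2<c\}}$.

## 4. Choice of the proposal distribution and of the temperature

In this section we assume the equivalent conditions of Theorem 2.6.

### 4.1 The proposal distribution

Let $X'_T$ be the result of one random walk Metropolis step started at $X_T$, with Gaussian increments of covariance $\Sigma_T$. We measure the progress in the slowest direction by
$$\mathcal J_T=\min_{\theta\ne0}\frac{\mathbb E\langle\theta,X'_T-X_T\rangle^2}{\operatorname{Var}\langle\theta,X_T\rangle}.$$
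Proposal scaling for targets with two prescribed scales is studied in [2].

**Proposition 4.1.** *We have $\liminf_{T\to0}\mathcal J_T>0$ if and only if there are $c,C>0$ such that $cT^{2H}\preceq\Sigma_T\preceq CT^{2H}$ for all small $T$.*

**Proof.** We work in the coordinates of $U_T$, which leaves $\mathcal J_T$ unchanged. The increment $\eta$ then has covariance $\Sigma'_T=T^{-H}\Sigma_TT^{-H}$. Given $\eta$, the move is accepted with probability
$$a_T(\eta)=\int\min\big(f_T(u),f_T(u+\eta)\big)\,du .$$
By (3), the covariance of $U_T$ has a positive definite limit. So $\mathcal J_T$ is comparable to $\min_{\|\theta\|=1}\mathbb E[\langle\theta,\eta\rangle^2a_T(\eta)]$.

Since $f_T\to f$ in $L^1$, we have $a_T\ge1/2$ on a fixed ball around $0$ for small $T$. This proves sufficiency.

If the smallest eigenvalue of $\Sigma'_T$ tends to $0$ along a sequence, so does $\mathcal J_T$. If the largest tends to infinity, then $\|\eta\|\to\infty$ in probability. By (3),
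$$a_T(\eta)\le2\,\mathbb P(\|U_T\|\ge\|\eta\|/2\mid\eta)\le C(1+\|\eta\|)^{-3},$$
and again $\mathcal J_T\to0$ along the sequence. ∎

In particular, as soon as $H$ has two distinct eigenvalues, no isotropic proposal keeps $\mathcal J_T$ bounded below.

### 4.2 The temperature

The criteria of [7] replace the bias and the mean square error of $X_T$ by those computed from the limit law. Estimate (3) justifies this replacement in any dimension.

For example, let $M=\{x^*\}$. Let $\alpha>0$ be the smallest eigenvalue of $H$ and $\Pi$ the projection on its eigenspace. Then
$$\mathbb E\|X_T-x^*\|^2=\mathbb E\|T^HU_T\|^2\sim T^{2\alpha}\,\mathbb E\|\Pi U\|^2 .$$
A small prescribed mean square error is therefore reached at
$$T\sim\big(\mathrm{MSE}/\mathbb E\|\Pi U\|^2\big)^{1/(2\alpha)} .$$

## 5. Conclusion

The scaling limit of [7] is a special case of a theorem valid for all coercive convex subanalytic objectives. For nonconvex subanalytic objectives, condition (V) decides exactly when the conclusion holds. For polyhedral and group penalties the limit is explicit for every design matrix. All estimates are for a fixed objective. We have not tracked the dependence of the constants on the dimension, and we have determined the exponent $\gamma$ only for polyhedral penalties.
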